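\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\DQC}{\mathit{DQC}}
\newcommand{\ZDQ}{\mathsf{ZDQ}}
\newcommand{\PSP}{\mathsf{PSPACE/poly}}
\newcommand{\Ot}{\widetilde O}

\title{With coins, debate takes $\log n+2$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a debate, two competing provers argue about the value of a function on an $n$-bit input, and a judge reads a few bits of the input and the transcript. Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy showed that $\PSP$ is the class decided by a deterministic judge with $O(\log n)$ queries. The constant in this bound depends on the problem, and for deterministic judges it must.

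We remove the constant with a judge who tosses coins but never rules against the honest prover. We prove that $\PSP$ is exactly the class with polynomial-length debates in which such a judge reads $\lceil\log n\rceil+2$ bits and abstains with probability $n^{-\Omega(1)}$. With one query fewer this is false, even for parity. With one query more the abstention probability falls to $n^{-\Omega(\log n)}$, which is also optimal. For every Boolean function, we show that queries beyond $\lceil\log n\rceil+3$ can be exchanged for coin tosses one for one, up to a lower-order term, and at no better rate.
\end{abstract}

\section{Introduction}

A person who supervises an AI system can read only a small part of what it produces. \emph{AI safety via debate} \cite{ICA} addresses this by having two systems argue opposite sides, so that each has a reason to show the judge where the other went wrong. The method is useful to the extent that the judge's work stays small when the problems become hard.

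Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy \cite{DQC} measured this work by the \emph{debate query complexity} $\DQC(f)$. It is the number of bits of the input and the transcript that a deterministic verifier needs to read to decide $f:\{0,1\}^n\to\{0,1\}$. Their main theorem is
\[
\PSP=\{f:\DQC(f)=O(\log n)\}.
\]
They also proved that a randomised verifier needs $\log n-3$ queries when $f$ depends on all its variables, and concluded that randomness is of no help in this regime.

However, these two bounds can be far apart. The upper bound is $c\log n$ with $c$ depending on the problem, and no single $c$ covers $\mathsf{PSPACE}$ (Theorem~\ref{thm:det}). Probabilistically checkable debates, due to Condon, Feigenbaum, Lund and Shor \cite{CFLS} and made nearly linear in length by Drucker \cite{Drucker}, have verifiers who read $O(1)$ transcript bits. But those verifiers are given the whole input, which here costs $n$ queries. More recent work, such as \cite{LXCB}, studies efficient debaters with access to a human-judgement oracle, which is a different question.

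We determine the number of queries a randomised verifier needs, including the additive constant. Call a verifier \emph{zero-error} if it may abstain but never rules against the honest prover. Let $\ZDQ[q]$ be the class of function families with polynomial-length debates in which a zero-error verifier makes $q$ queries in total and abstains with probability $o(1)$.

\begin{theorem*}
\[
\PSP=\ZDQ\big[\lceil\log n\rceil+2\big]\neq\ZDQ\big[\lceil\log n\rceil+1\big].
\]
\end{theorem*}

Our verifier reads at most one input bit and abstains with probability $n^{-\Omega(1)}$. Instead of abstaining, it can fall back on the protocol of \cite{DQC}. It is then always correct and makes $O(\log n)$ queries in the worst case, as in their theorem, but it almost always stops after $\lceil\log n\rceil+2$. The construction also gives three tight trade-offs.
\begin{itemize}
\item \textbf{Queries and success.} For $q\ge0.9\log n$, every problem in $\PSP$ has a zero-error $q$-query verifier that reaches a verdict with probability $(1-o(1))\min\{1,2^{q-2}/n\}$. For parity, $2^{q-2}/n$ cannot be exceeded (Theorems~\ref{thm:upper} and~\ref{thm:parity}).
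\item \textbf{Small abstention probability.} With $\lceil\log n\rceil+3$ queries the abstention probability is $n^{-\Omega(\log n)}$. For polynomial-length debates this is best possible, up to the constant in the exponent (Theorems~\ref{thm:upper} and~\ref{thm:error}).
\item \textbf{Queries and coins.} For every $f$ and every $q$ between $\lceil\log n\rceil+3$ and $\DQC(f)$, the number of coins needed is $\DQC(f)-q$, up to an additive $O(\log\DQC(f))$ (Theorem~\ref{thm:coins}).
\end{itemize}

In the protocol, one prover commits to an encoded copy of the input and later opens a short block chosen by the other. Her opponent either points to a wrong bit of the block or writes an escape symbol. The verifier reads this short message \emph{first}. It then either follows the pointer to the input or tests the encoded debate, and never pays for both.

The encoded debate adapts known ideas. Comparing a final record of the debate with earlier messages goes back to \cite{CFLS}, and combining interactive coding with proofs of proximity is due to Drucker \cite{Drucker}. We also use cross-examination \cite{BC,BIP,DQC}. We need tests that never read the input and that convict either prover with certainty, so we give the construction in full.

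\textbf{Organisation.} Section~\ref{sec:def} gives the model and the results we quote. Section~\ref{sec:tests} makes a debate locally testable. Section~\ref{sec:main} builds the verifier and proves the characterisation and the trade-off with coins. Section~\ref{sec:lower} proves the remaining lower bounds, and Section~\ref{sec:conc} lists open problems.

\section{Definitions}\label{sec:def}

We use the model of \cite{DQC}. Logarithms are binary, circuits have fan-in two, and $\Ot(s)$ means $O(s\log^{O(1)}s)$ with absolute constants.

Fix $f:\{0,1\}^n\to\{0,1\}$. Two computationally unbounded provers see the input $x$. \textbf{Alice} claims that $f(x)=0$ and \textbf{Bob} claims that $f(x)=1$. They write a transcript $T$ of $L$ bits according to a fixed schedule, each seeing all earlier bits. We call $L$ the \emph{length} of the debate. Inserting dummy bits, which are never queried, makes the schedule alternate and at most doubles $L$.

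A debate specifies a deterministic honest strategy for Alice on each $x\in f^{-1}(0)$ and for Bob on each $x\in f^{-1}(1)$. A pair $(x,T)$ is \emph{valid} if the prover whose claim is true followed the honest strategy in $T$. The other prover's bits are arbitrary.

\begin{definition}[Verifiers]
A \emph{$q$-query verifier} is a distribution over decision trees of depth at most $q$ on the bits of $(x,T)$, with leaves labelled $0$, $1$ or ``abstain''. The tree is drawn after the debate ends. The verifier
\begin{itemize}
\item has \emph{error $\varepsilon$} if on every valid pair it outputs $f(x)$ with probability at least $1-\varepsilon$;
\item is \emph{zero-error} if it never outputs $1-f(x)$ on a valid pair;
\item \emph{uses $\rho$ coins} if it is uniform on a list of $2^\rho$ trees.
\end{itemize}
Its \emph{abstention probability} is the largest probability of abstaining on a valid pair. $\DQC(f)$ is the least depth of a single tree that is correct on all valid pairs of some debate for $f$.
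\end{definition}

As in \cite[Definition 12]{DQC}, a randomised verifier is judged on valid pairs only, and verifiers are non-uniform. In the definition of $\ZDQ[q]$ we ignore finitely many input lengths.

\subsection{Some known facts}

We use the following results without proof.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:short} \cite[Lemma 3]{DQC} If $\DQC(f)\le\ell$, then $f$ has a deterministic $\ell$-query debate of $2^\ell$ rounds, each consisting of one bit from Alice and one from Bob.
\item\label{f:cross} \cite[Lemma 8]{DQC} If a circuit of size $m$ outputs $f(x)$ on all valid pairs of some debate, then $\DQC(f)\le\log m+O(1)$.
\item\label{f:pspace} \cite[Theorem 9]{DQC} A family $(f_n)$ is in $\PSP$ if and only if $\DQC(f_n)=O(\log n)$.
\item\label{f:code} \cite{Spielman} There are an integer $c_0$ and a constant $\delta\in(0,1)$ such that for every $r\ge2$ there are an $\mathbb F_2$-linear map $E_r:\{0,1\}^r\to\{0,1\}^{c_0r}$ and a map $D_r:\{0,1\}^{c_0r}\to\{0,1\}^r$ with the following properties. Both have circuits of size $O(r\log r)$, and $D_r(z)=u$ whenever $z$ is within Hamming distance $\delta r$ of $E_r(u)$.
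\item\label{f:pcpp} (Short proofs of proximity, or assignment testers; \cite{Dinur}, building on \cite{BS}.) For every constant $\delta'>0$ there is a constant $\gamma'>0$ as follows. Let $\Phi$ be a circuit of size $m$, counting inputs. There is a list of $\Ot(m)$ tests, each reading $O(1)$ fixed positions of an input $z$ to $\Phi$ and of a proof of $\Ot(m)$ bits. If $\Phi$ accepts $z$, some proof passes all the tests. If $z$ differs from every accepted string in at least a $\delta'$ fraction of positions, every proof fails at least a $\gamma'$ fraction of the tests.
\end{enumerate}
A message shorter than $r$ bits is padded with zeros before we apply $E_r$. After applying $D_r$ we keep as many initial bits as the message should have.

\section{Locally Testable Debates}\label{sec:tests}

In this section and the next, we write
\[
s=n+2^{\DQC(f)}.
\]
Fix an integer $a\ge1$ with $2^a\le2s$, and let $B=\lceil n/2^a\rceil$. We pad any $y\in\{0,1\}^n$ with zeros and cut it into blocks $y^{(j)}\in\{0,1\}^B$, indexed by $j\in\{0,1\}^a$. We build a debate in which Alice states one block of $x$. If she states it correctly, the dishonest prover can be identified by local tests on the transcript alone.

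\subsection{A Tree Code}

Alice will publish a growing sequence of entries. To avoid rewriting it in every round she uses a tree code \cite{Schulman}. The lemma below is the usual random convolutional construction with the usual suffix-distance decoding argument. We prove it to fix the parameters.

Suppose $\Gamma$ maps $R$ entries $e_1,\dots,e_R\in\{0,1\}^w$ to $R$ words $\Gamma_1,\dots,\Gamma_R\in\{0,1\}^{32w}$, where $\Gamma_t$ depends only on $e_1,\dots,e_t$. Say that $(e_1,\dots,e_t)$ \emph{fits} $(A_1,\dots,A_t)$ if, for every $1\le i\le t$, the strings $\Gamma_i\cdots\Gamma_t$ and $A_i\cdots A_t$ differ in fewer than $2w(t-i+1)$ bits.

\begin{lemma}\label{lem:tree}
For all $R,w\ge2$ there is such a map $\Gamma$, with a circuit of size $\Ot(Rw)$, for which:
\begin{enumerate}[label=(\alph*)]
\item at most one sequence $(e_1,\dots,e_t)$ fits any given $(A_1,\dots,A_t)$;
\item if $A_1\cdots A_R$ is at distance $\Delta$ from $\Gamma(e)$, then $(e_1,\dots,e_t)$ fits $(A_1,\dots,A_t)$ for all but at most $\Delta/(2w)$ values of $t$.
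\end{enumerate}
\end{lemma}

\begin{proof}
Choose $g_0,\dots,g_{2Rw-1}\in\mathbb F_2^{16}$ uniformly and independently. For $z\in\mathbb F_2^{2Rw}$ let $G_i(z)=\sum_{i'\le i}z_{i'}g_{i-i'}$. If $z_1=1$, then $G_1(z)\cdots G_r(z)$ is uniform on $16r$ bits. By Hoeffding's inequality it has weight below $4r$ with probability at most $\exp(-2r)$. It depends only on $z_1,\dots,z_r$, and $\sum_{r\ge1}2^{r-1}\exp(-2r)<1$, so we can fix the $g_i$ to avoid all these events. By linearity and shift invariance, if $z$ and $z'$ first differ at position $i$, their images differ in at least $4r$ bits within $G_i,\dots,G_{i+r-1}$.

Let $\Gamma(e)$ be the image of $e_10^we_20^w\cdots e_R0^w$, cut into $R$ equal words. It consists of $16$ truncated polynomial products over $\mathbb F_2$, which have circuits of size $\Ot(Rw)$ \cite{CK}. Suppose two sequences first differ in entry $i\le t$. From their first differing bit to the end of the $t$-th run of zeros there are at least $w(t-i+1)$ positions. So their words $i,\dots,t$ differ in at least $4w(t-i+1)$ bits, and (a) follows from the triangle inequality.

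For (b), take the largest $t$ at which fitting fails and an interval $[i,t]$ that witnesses the failure. Repeat among the indices below $i$. The intervals obtained are disjoint and cover all failures. Each contains at least $2w$ differing bits per index, so their total length is at most $\Delta/(2w)$.
\end{proof}

\subsection{The Encoded Debate}\label{sec:encoded}

By \ref{f:short} and the addition of dummy moves, $f$ has a debate with $2s$ alternating one-bit moves, Bob moving first, whose verdict $V(x,\pi)$ on a play $\pi$ has a circuit of size $O(s)$. Call this the \emph{base game}. Set
\[
R=2s,\qquad w=\lceil\log(R+1)\rceil+2,\qquad M=Rw.
\]
A \emph{record} is a sequence of at most $R$ entries $e_t=(p,\beta,\alpha)$, where $p$ is a $(w-2)$-bit number and $\beta,\alpha$ are bits. It defines plays $\pi_0,\pi_1,\dots$ as follows: $\pi_0$ is empty, and $\pi_t=\pi_p\beta\alpha$, where $p$ is read as $0$ if $p\ge t$. Thus each entry extends an earlier play by a move of Bob and a reply of Alice. A play is \emph{complete} if it has exactly $2s$ moves.

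The encoded debate has the following schedule.
\begin{enumerate}
\item Alice writes $Y\in\{0,1\}^{c_0M}$.
\item For $t=1,\dots,R$, Bob writes $U_t\in\{0,1\}^{c_0w}$ and Alice writes $A_t\in\{0,1\}^{32w}$.
\item Alice writes $Z\in\{0,1\}^{c_0M}$, and then Bob writes $Q\in\{0,1\}^{c_0M}$.
\item Bob writes $j\in\{0,1\}^a$, and then Alice writes $b\in\{0,1\}^B$.
\end{enumerate}

\noindent\textbf{Honest Alice} writes $Y=E_M(x)$. In round $t$ she decodes $(p,\beta)=D_w(U_t)$. She lets $\alpha$ be the reply to $\pi_p\beta$ given by her winning strategy in the base game, or $0$ if $\pi_p$ already has at least $2s$ moves. She sets $e_t=(p,\beta,\alpha)$ and writes $A_t=\Gamma_t(e_1,\dots,e_t)$. At the end she writes $Z=E_M(e)$ and $b=x^{(j)}$.

\medskip
\noindent\textbf{Honest Bob} calls a play \emph{good} if it has at most $2s$ moves and follows his winning strategy on $x$. The \emph{progress} of a record is half the length of its longest good play. In round $t$ he looks for the record that fits $(A_1,\dots,A_{t-1})$. If it exists and has progress below $s$, he takes a longest good play $\pi_p$ in it and his next move $\beta$ there, and writes $U_t=E_w(p,\beta)$. Otherwise he writes zeros. In step 3 he writes $Q=E_M(v)$, where $\pi_v$ is a longest good play of the record $D_M(Z)$. In step 4 he names a block on which $D_M(Y)$ differs from $x$ if there is one, and any block otherwise.

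\medskip
Since $a+B\le M$, we can define $W=E_M(j,b)$. Nobody writes $W$, but each of its bits is a parity of at most $a+B$ transcript bits. Put
\[
S=(Y,U_1,A_1,\dots,U_R,A_R,Z,Q,W),
\]
a string of $(5c_0+32)M$ bits.

\begin{lemma}\label{lem:robust}
There is a circuit $\Phi$ of size $\Ot(s)$, not depending on $x$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $f(x)=0$ and Alice is honest, then $\Phi$ accepts $S$;
\item if $f(x)=1$, Bob is honest and $b=x^{(j)}$, then $S$ is at distance more than $\delta M/4$ from every string that $\Phi$ accepts.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ accept $S'=(Y',U'_1,A'_1,\dots,Z',Q',W')$ when there are $y\in\{0,1\}^n$, a record $e$ of $R$ entries and a pair $(j',b')$ such that:
\begin{enumerate}[label=(\roman*)]
\item $Y'=E_M(y)$, $Z'=E_M(e)$, $W'=E_M(j',b')$ and $A'_1\cdots A'_R=\Gamma(e)$;
\item $y^{(j')}=b'$;
\item for each $t$, the entry $e_t$ begins with the pair $(p,\beta)=D_w(U'_t)$;
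\item if the index $v'=D_M(Q')$ is at most $R$ and $\pi_{v'}$ is complete, then $V(y,\pi_{v'})=0$.
\end{enumerate}
The circuit finds the only candidates for $y,e,j',b'$ by decoding, and checks (i) by re-encoding. Condition (ii) takes a multiplexer of size $O(2^aB)=O(s)$, and (iii) takes $R$ small decoders. For (iv), scan the entries from $R$ down to $1$ with a register that initially holds $v'$. When the scan reaches the entry named in the register, mark that entry and load its parent index. A sorting network \cite{Batcher} moves the marked entries to the front, in order, which yields $\pi_{v'}$. Then count the marks and evaluate $V$. Every step has size $\Ot(s)$.

In case (a), conditions (i)--(iii) hold with $y=x$. Every complete play in Alice's record follows her winning strategy, so (iv) holds too.

In case (b), suppose that an accepted $S'$, with witnesses $y,e,j',b'$, is within distance $\delta M/4$ of $S$. By \ref{f:code},
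\[
D_M(Y)=y,\qquad D_M(Z)=e,\qquad D_M(Q')=v,\qquad (j',b')=(j,b).
\]
Hence $y^{(j)}=b=x^{(j)}$, and Bob's choice of $j$ forces $y=x$.

There are at most $R/4$ rounds in which $U_t$ and $U'_t$ differ in more than $\delta w$ bits. By Lemma~\ref{lem:tree}(b), there are at most $R/8$ rounds in which $(e_1,\dots,e_{t-1})$ does not fit $(A_1,\dots,A_{t-1})$. At least $s$ rounds are of neither kind. In such a round, the record that Bob found was $(e_1,\dots,e_{t-1})$, by Lemma~\ref{lem:tree}(a). If its progress was below $s$, then by (iii) the entry $e_t$ begins with the pair he encoded, and so it raises the progress by one.

Adding an entry never lowers the progress, so $e$ has progress $s$. Thus $\pi_v$ is complete and follows Bob's winning strategy on $x=y$. This gives $V(y,\pi_v)=1$, contradicting (iv).
\end{proof}

\subsection{Tests for Both Provers}

A proof of proximity for $\Phi$ catches a dishonest Alice. A zero-error verifier also needs positive evidence against a dishonest Bob. We obtain it by making Bob prove that many of Alice's tests fail.

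\begin{lemma}\label{lem:tests}
There is an absolute constant $\gamma>0$ such that the encoded debate can be extended to length $\Ot(s)$ and given a list of $N=\Ot(s)$ tests with the following properties. Each test belongs to one prover, and is a circuit of size $O(a+B)$ that reads only the transcript.
\begin{enumerate}[label=(\alph*)]
\item If $f(x)=0$ and Alice is honest, none of her tests fail and at least $\gamma N$ of Bob's do.
\item If $f(x)=1$, Bob is honest and $b=x^{(j)}$, none of his tests fail and at least $\gamma N$ of Alice's do.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \ref{f:pcpp} to $\Phi$ with $\delta'=\delta/(4(5c_0+32))$. This gives a constant $\gamma_0$ and $N_0=\Ot(s)$ tests, which belong to Alice. She appends a proof for $S$. Let $z\in\{0,1\}^{N_0}$ indicate which of her tests fail.

Let $\Psi$ be a circuit of size $O(N_0)$ accepting the strings of weight at least $\gamma_0N_0$. Apply \ref{f:pcpp} to $\Psi$ with $\delta'=\gamma_0$. This gives a constant $\gamma_1$ and $N_1=\Ot(s)$ tests, which belong to Bob. He appends a proof for $z$. An honest prover writes a proof passing all of his or her tests whenever one exists.

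In case (a) we have $z=0$ by Lemma~\ref{lem:robust}(a). So $z$ has relative distance at least $\gamma_0$ from every string accepted by $\Psi$, and at least a $\gamma_1$ fraction of Bob's tests fail. In case (b), Lemma~\ref{lem:robust}(b) shows that at least a $\gamma_0$ fraction of Alice's tests fail. Then $\Psi$ accepts $z$, and Bob passes all of his.

Each of Alice's tests reads $O(1)$ bits of the transcript and of $W$. Each of Bob's reads $O(1)$ proof bits and the results of $O(1)$ of Alice's. So all tests have size $O(a+B)$. Finally, let $N=2\max\{N_0,N_1\}$, and repeat each prover's list cyclically until it has $N/2$ members. We may take $\gamma=\min\{\gamma_0,\gamma_1\}/4$.
\end{proof}

\section{Randomised Cross-Examination and PSPACE}\label{sec:main}

We first build a verifier for an arbitrary function, with several free parameters. One choice of the parameters gives the characterisation of $\PSP$, and another gives the trade-off with coins.

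\subsection{The Randomised Cross-Examination Lemma}

The verifier does not run the tests itself. We group them into \emph{panels}, and the provers cross-examine the result of every panel. The verifier samples panels at a cost of three queries each, and settles at most one dispute.

\begin{lemma}[Randomised Cross-Examination Lemma]\label{lem:main}
There is an absolute integer constant $C\ge1$ as follows. Let $f:\{0,1\}^n\to\{0,1\}$, let $q,\kappa,\tau,h$ be positive integers with $2^q\le16s$, and let $\Lambda\ge2$ be a power of two. Put $B=\lceil n2^{\kappa+2-q}\rceil$. Suppose that $h\ge C\log\Lambda$ and
\begin{equation}\label{eq:budget}
\kappa+2\log B+\log q+\log h+3\tau+C\le q.
\end{equation}
Then $f$ has a debate of length $\Lambda B\cdot\Ot(s)$ with a zero-error $q$-query verifier that reads at most one input bit and has abstention probability at most
\[
\max\Big\{1-\frac{2^\kappa-1}{B},\ \Lambda^{-\tau}\Big\}.
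\]
If $B<2^\kappa$, the verifier uses at most $\tau\log\big(\Lambda(1+\Ot(s)/h)\big)$ coins.
\end{lemma}

\begin{proof}
Put $a=q-\kappa-2$, so that $a\ge1$ and $2^a\le2s$. The provers begin with the debate of Lemma~\ref{lem:tests}, and then add two further parts.

\emph{The complaint.} Let $m=\min\{B,2^\kappa-1\}$. A \emph{window} is a cyclic interval of $m$ positions in $\{1,\dots,B\}$. There is just one window if $m=B$, and in all cases each position lies in an $m/B$ fraction of the windows. Bob writes a number $i^*\in\{0,\dots,B\}$ in $\lceil\log(B+1)\rceil$ bits. For each window $I$ he also writes a number $d_I\in\{0,\dots,m\}$ in $\kappa$ bits. Values out of range are read as $0$, which serves as the escape symbol.

Honest Bob takes $i^*$ to be a position where $b$ differs from $x^{(j)}$, or $0$ if there is none. He takes $d_I$ to be the rank of $i^*$ in $I$ if $i^*\in I$, and $0$ otherwise.

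\emph{The panels.} A panel is an $h$-tuple of tests. Let $g\ge1$ be the least power of two with $g\ge2N/(\gamma h)$, and draw $P=\Lambda g$ panels uniformly and independently. For large $C$ we have $\gamma h\ge2\ln(3\Lambda)$. The probability that some set of at least $\gamma N$ tests is missed by some $g$ of the panels is then at most
\[
2^N\binom Pg\exp(-\gamma hg)\le2^N(3\Lambda)^g\exp(-\gamma hg)\le2^N\exp(-\gamma hg/2)<1.
\]
Fix panels for which this does not happen. Every set of at least $\gamma N$ tests now meets all but a $1/\Lambda$ fraction of the panels. Also, $P$ is a power of two and $P\le\Lambda(1+4N/(\gamma h))$.

Each panel has a circuit of size $O(h(a+B))$ with two output gates. The gate $o_A$ says that one of Alice's tests in the panel fails, and $o_B$ says the same for Bob. For each panel, Alice writes a value for every gate, and then Bob writes a flag bit and the name of a gate. A name out of range denotes the first gate. A gate is \emph{violated} if its written value does not follow from its inputs, which are written gate values or earlier transcript bits. Honest Alice writes the true values. Honest Bob raises the flag exactly when some gate is violated, and then names such a gate.

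\emph{The verifier} stops at its first output in the following procedure.
\begin{enumerate}
\item Choose a uniform window $I$ and read $d_I$. If $d_I\ne0$, let $i$ be the element of $I$ with that rank. Read $j$, $b_i$ and $x^{(j)}_i$. Output $1$ if the two bits differ and $0$ if they agree. (A padding bit needs no query.)
\item Read $i^*$. If $i^*\in I$, output $0$. If $i^*\notin I$ and $i^*\ne0$, abstain.
\item Repeat $\tau$ times: choose a uniform panel and read its flag.
\begin{itemize}
\item If the flag is raised, read the name of the gate and check the gate with at most three queries. Output $1$ if it is violated and $0$ if not.
\item Otherwise read the written values of $o_A$ and $o_B$. If $o_A=1$, output $1$. If $o_A=0$ and $o_B=1$, output $0$.
\end{itemize}
\item Abstain.
\end{enumerate}

\emph{Costs.} A run that ends in step 1 makes at most $\kappa+a+2=q$ queries, at most one of them to $x$. Any other run reads only the transcript, and makes at most
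\[
\kappa+\log B+3\tau+\log\big(h(a+B)\big)+O(1)
\]
queries. Since $a+B\le qB$, this is at most $q$ by \eqref{eq:budget}, for large $C$. The length of the debate is $\Ot(s)+O(B\kappa)+O(Ph(a+B))$. This is $\Lambda B\cdot\Ot(s)$ because $h\le2^q\le16s$. If $B<2^\kappa$ there is only one window, so $\tau\log P$ coins suffice.

\emph{Honest Alice.} Suppose $f(x)=0$. Then $b=x^{(j)}$, no gate is violated, and $o_A=0$ in every panel. So the verifier never outputs $1$. If $i^*\ne0$, it abstains only when $i^*\notin I$, which has probability $1-m/B$. If $i^*=0$, it abstains only when all $\tau$ panels miss Bob's failing tests. By Lemma~\ref{lem:tests}(a) this has probability at most $\Lambda^{-\tau}$.

\emph{Honest Bob.} Suppose $f(x)=1$. If $b\ne x^{(j)}$, the verifier outputs $1$ in step 1 when $i^*\in I$. Otherwise it abstains in step 2, and this has probability $1-m/B$. If $b=x^{(j)}$, the verifier reaches step 3, where a raised flag leads to output $1$. An unraised flag means that all written values for the panel are true. By Lemma~\ref{lem:tests}(b), we then have $o_B=0$, and $o_A=1$ unless the panel misses a fixed set of at least $\gamma N$ tests. So the verifier never outputs $0$, and abstains with probability at most $\Lambda^{-\tau}$.
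\end{proof}

The complexity of $f$ does not appear in \eqref{eq:budget}. We therefore get a query bound that is the same for all functions.

\begin{theorem}\label{thm:upper}
There is an absolute constant $n_0$ as follows. Let $n\ge n_0$, let $f:\{0,1\}^n\to\{0,1\}$, and let $q$ be an integer with $0.9\log n\le q\le\lceil\log n\rceil+3$. Then $f$ has a debate of length $n^2\cdot\Ot(s)$ with a zero-error $q$-query verifier that, on every valid pair, reaches a verdict with probability at least
\[
(1-4n^{-1/10})\min\{1,\,2^{q-2}/n\}.
\]
If $2^{q-2}\ge n+4n^{9/10}$, its abstention probability is at most $n^{-\lfloor(\log n)/10\rfloor}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\kappa=\tau=\lfloor(\log n)/10\rfloor$, $\Lambda=2^{\lceil\log n\rceil}$ and $h=C\lceil\log n\rceil$. We have $2^q\le16n\le16s$ and $B\le4n^{1/5}+1$. The left side of \eqref{eq:budget} is at most $0.8\log n+O(\log\log n)$, which is below $q$ for $n\ge n_0$. Also $\Lambda B=O(n^2)$ and $\Lambda^{-\tau}\le n^{-\tau}\le1/n$.

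Let $\theta=\min\{1,2^{q-2}/n\}$. Then $B\le(2^\kappa+1)/\theta$, so
\[
\frac{2^\kappa-1}{B}\ge\theta(1-2^{1-\kappa})\ge\theta(1-4n^{-1/10}).
\]
This proves the first claim. Under the last hypothesis, $2^{q-2}/n\ge1+2^{1-\kappa}\ge2^\kappa/(2^\kappa-1)$. Hence $B\le2^\kappa-1$, and only the term $\Lambda^{-\tau}$ remains.
\end{proof}

\subsection{Characterising PSPACE/poly}

\begin{theorem}\label{thm:main}
For a family of functions $f_n:\{0,1\}^n\to\{0,1\}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The family is in $\PSP$.
\item For all large $n$, $f_n$ has a polynomial-length debate with a zero-error verifier that makes $\lceil\log n\rceil+2$ queries and has abstention probability at most $4n^{-1/10}$.
\item For all large $n$, $f_n$ has a debate with an $O(\log n)$-query verifier that, on every valid pair, always outputs $f_n(x)$ and makes more than $\lceil\log n\rceil+2$ queries with probability at most $4n^{-1/10}$.
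\end{enumerate}
Moreover, $\PSP=\ZDQ[\lceil\log n\rceil+2]\ne\ZDQ[\lceil\log n\rceil+1]$.
\end{theorem}

We prove the two directions separately. The second uses the sampling argument of Newman \cite{Newman}, as in \cite[Theorem 14]{DQC}.

\begin{lemma}\label{lem:forward}
Condition (a) implies (b) and (c).
\end{lemma}

\begin{proof}
By \ref{f:pspace}, $s$ is polynomial in $n$. Theorem~\ref{thm:upper} with $q=\lceil\log n\rceil+2$ gives (b). For (c), append a debate with a deterministic $O(\log n)$-query verifier, and run that verifier in place of abstaining.
\end{proof}

\begin{lemma}\label{lem:backward}
Condition (c) implies (a). So does the existence of polynomial-length debates with $O(\log n)$-query verifiers of error $1/3$.
\end{lemma}

\begin{proof}
Under (c), any tree in the verifier's support shows that $\DQC(f_n)=O(\log n)$, and \ref{f:pspace} applies.

For the second claim, let the debate have length $L$ and the verifier make $q$ queries. Sample $O(n+L)$ of its trees, and relabel abstaining leaves with $0$. By Hoeffding's inequality and a union bound over at most $2^{n+L}$ valid pairs, for some sample the majority vote is correct on all valid pairs. This vote has a circuit of size $O((n+L)2^q)$, which is polynomial. Now apply \ref{f:cross} and \ref{f:pspace}.
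\end{proof}

These lemmas give the equivalences and the equality of classes. For the separation, take $n$ to be a power of two and $q=\log n+1$. By Theorem~\ref{thm:parity} below, every zero-error verifier for parity then has abstention probability at least $1/2$. Theorem~\ref{thm:main} follows.

\medskip
\noindent\textbf{Remark on length.} The length bound in (b) cannot be dropped, because Theorem~\ref{thm:upper} applies to every function. For the same reason, the randomised lower bound $\log n-3$ of \cite{DQC} is tight up to an additive constant for \emph{every} function that depends on all its variables.

\medskip
\noindent\textbf{Implications for oversight.} It is suggested in \cite{DQC} that about $\log n$ queries suffice however complex the problem is. Theorem~\ref{thm:det} shows that this is false for deterministic judges, and Theorem~\ref{thm:main} shows that it is true for zero-error judges. The statement is asymptotic, and we have not tried to make $n_0$ small.

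\subsection{Trading Queries for Coins}

The queries that our verifier saves reappear as coin tosses. The next theorem gives the exchange rate for each individual function.

\begin{theorem}\label{thm:coins}
Let $n$ exceed an absolute constant, let $f:\{0,1\}^n\to\{0,1\}$ have $\DQC(f)=\ell$, and let $q$ be an integer with $\lceil\log n\rceil+3\le q\le\ell$. Then $f$ has a debate of length $2^\ell\ell^{O(1)}$ with a zero-error $q$-query verifier that has abstention probability at most $1/4$ and uses $\ell-q+O(\log\ell)$ coins. In any debate for $f$, a $q$-query verifier with error less than $1/2$ uses at least $\ell-q-O(1)$ coins.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\kappa=\tau=1$, $\Lambda=4$ and $h=\lfloor2^{q-C-4}/q\rfloor$. Then $B=1$, inequality \eqref{eq:budget} holds, and $h\ge2C$ for large $n$. Since $2^q\le s\le2^{\ell+1}$, the length is as stated and $\Lambda(1+\Ot(s)/h)\le2^{\ell-q}\ell^{O(1)}$.

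Conversely, suppose a verifier with error less than $1/2$ uses $\rho$ coins. The majority vote of its $2^\rho$ trees is correct on all valid pairs, and has a circuit of size $O(2^{\rho+q})$. By \ref{f:cross}, $\ell\le\rho+q+O(1)$.
\end{proof}

\section{Lower bounds on verifiers}\label{sec:lower}

We first show that the additive constant $2$ and the success probability in Theorem~\ref{thm:upper} are optimal. As in \cite[Theorem 13]{DQC}, we play the honest strategies for two neighbouring inputs against each other. We then count more finely the nodes at which a tree can tell such inputs apart.

\begin{theorem}\label{thm:parity}
Let $f$ be parity on $n\ge4$ bits, and let $q\ge1$. In a debate of any length, a $q$-query verifier with error $\varepsilon$ satisfies $2^{q-2}\ge(1-2\varepsilon)n$. A zero-error $q$-query verifier has abstention probability at least $1-2^{q-2}/n$.
\end{theorem}

\begin{proof}
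The second claim follows from the first by answering with a random bit in place of abstaining. For the first we may assume $q<n$, since $2^{n-2}\ge n$. We may also assume that no tree queries a variable twice on one path.

Write $z^i$ for the input $z$ with bit $i$ flipped. In a given tree, call a node that queries $x_i$ \emph{useful for $z$} if, for some transcript $T$, the pair $(z,T)$ reaches the node and the tree is correct on both $(z,T)$ and $(z^i,T)$.

For any $z$ and $i$, let Alice play honestly for the even one of $z,z^i$ and Bob for the odd one. The resulting transcript $T$ is valid with both inputs. With probability at least $1-2\varepsilon$ the tree is correct on both, and then the path of $(z,T)$ has a useful node that queries $x_i$. So we can fix a tree in which the expected number of nodes useful for a uniform $z$ is at least $(1-2\varepsilon)n$.

For a node $v$, let $K_v$ be the subcube of inputs consistent with the path to $v$. Let $\mu(v)$ be the expected number of useful nodes in the subtree at $v$, for $z$ uniform in $K_v$. Leaves have $\mu=0$. If $v$ has children $v_0,v_1$, then
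\[
\mu(v)=
\begin{cases}
\mu(v_0)+\mu(v_1)&\text{if $v$ queries the transcript,}\\[2pt]
\Pr_{z\in K_v}[v\text{ is useful for }z]+\tfrac12\big(\mu(v_0)+\mu(v_1)\big)&\text{if $v$ queries the input.}
\end{cases}
\]
We show by induction on $d\ge1$ that $\mu(v)\le2^{d-2}$ whenever the subtree at $v$ has depth at most $d$. For transcript nodes this is immediate from the recurrence, so let $v$ query $x_i$.
\begin{itemize}
\item Let $d=1$. The output below $v$ is a function of $z_i$. Since $q<n$, some other coordinate is free in $K_v$, so this output equals $f(z)$ with probability at most $1/2$. Hence $\mu(v)\le1/2$.
\item Let $d=2$. If neither child queries the input, both have $\mu=0$, and $\mu(v)\le1$. Otherwise let $v_\sigma$ be a child that does. The member of $\{z,z^i\}$ whose $i$-th bit is $\sigma$ is uniform in $K_{v_\sigma}$. For $v$ to be useful, the output below $v_\sigma$ must be correct on that member. As in the first case, this has probability at most $1/2$. So $\mu(v)\le\frac12+\frac12=1$.
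\item Let $d\ge3$. Then $\mu(v)\le1+2^{d-3}\le2^{d-2}$.
\end{itemize}
At the root this gives $(1-2\varepsilon)n\le2^{q-2}$.
\end{proof}

This also settles the bounded-error case. For fixed $\varepsilon\in(0,1/2)$, parity needs $\lceil\log(4(1-2\varepsilon)n)\rceil$ queries. By Theorem~\ref{thm:upper}, with a random answer in place of abstention, $\lceil\log(4(1-2\varepsilon)n)+o(1)\rceil$ queries suffice for all of $\PSP$. At error $1/3$, the threshold is therefore $\log(4n/3)$, up to rounding and an $o(1)$ term.

Next we show that randomness is needed, by a diagonal argument in the style of Kannan \cite{Kannan}.

\begin{theorem}\label{thm:det}
For every integer $c\ge1$ there is a family $(f_n)$ in $\mathsf{PSPACE}$ with $\DQC(f_n)>c\log n$ for all large $n$.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor c\log n\rfloor$. By \ref{f:short}, a function with $\DQC\le\ell$ is determined by a tree of depth at most $\ell$ on $n+2^{\ell+1}$ variables. Such a tree is described by $O(n^c\log n)$ bits. So for large $n$, some string of $n^{c+1}$ bits is not a prefix of the truth table of any such function. Let the truth table of $f_n$ be the lexicographically first such string, followed by zeros. This string can be found in polynomial space by enumerating strings and trees, and evaluating each game by depth-first search.
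\end{proof}

Finally, the abstention probability cannot be made much smaller without lengthening the debate.

\begin{theorem}\label{thm:error}
Suppose $\DQC(f)>q$. In a debate of length $L$, every $q$-query verifier fails to output $f(x)$ with probability at least $\frac12(n+L)^{-q}$ on some valid pair.
\end{theorem}

\begin{proof}
Call a partial assignment to $(x,T)$ \emph{$d$-hard} if no tree of depth at most $d$ is correct on all valid pairs consistent with it. The empty assignment is $q$-hard. If an assignment is $d$-hard and $d\ge1$, then every query has an answer that leaves it $(d-1)$-hard. Fix a rule for choosing these answers.

Each of the $(n+L)^q$ sequences of $q$ queries then leads to a $0$-hard assignment. For each, choose two consistent valid pairs with different values of $f$. Run any tree of depth at most $q$ against the rule, adding arbitrary queries if it stops early. It gives the same output on the two pairs chosen for the resulting sequence, so it fails on one of them. The verifier's failure probabilities on the at most $2(n+L)^q$ chosen pairs therefore sum to at least $1$.
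\end{proof}

Take the family from Theorem~\ref{thm:det} with $c=2$, and let $q=\lceil\log n\rceil+3$. Every polynomial-length debate for it has failure probability at least $n^{-O(\log n)}$, even if wrong verdicts are allowed. Theorem~\ref{thm:upper} achieves $n^{-\Omega(\log n)}$ with no wrong verdicts.

\section{Conclusion}

A zero-error judge decides all of $\PSP$ from $\lceil\log n\rceil+2$ bits of the input and a polynomial-length debate, and parity already requires that many when $n$ is a power of two. The difficulty of a problem shows up in the length of the debate and in the number of coins. For $q\ge\lceil\log n\rceil+3$, the measure $\DQC$ is, up to a lower-order term, a budget that the judge can divide between $q$ queries and coin tosses.

\subsection*{Open Problems}

\textbf{Practical Protocols}
\begin{itemize}
\item \textbf{Small inputs}: Proofs of proximity make $n_0$ large. Is there a direct protocol that attains $\lceil\log n\rceil+2$ at realistic input sizes?
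\item \textbf{Efficient debaters}: Our honest Bob decodes a random tree code. Can the bounds on length and coins in Theorem~\ref{thm:coins} be kept while increasing the provers' running time by only a polylogarithmic factor?
\end{itemize}

\noindent\textbf{Complexity Theory}
\begin{itemize}
\item \textbf{Individual functions}: Which functions that depend on all their variables need fewer queries than parity?
\item \textbf{Expected cost}: The always-correct verifier of Theorem~\ref{thm:main}(c) makes at most $\lceil\log n\rceil+2+o(1)$ queries on average. Theorem~\ref{thm:parity} concerns a fixed query budget. What is the best additive constant for the expected number of queries?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ICA} G.~Irving, P.~Christiano and D.~Amodei. AI safety via debate. arXiv:1805.00899, 2018.
\bibitem{DQC} J.~Brown-Cohen, G.~Irving, S.~C. Marshall, I.~Newman, G.~Piliouras and M.~Szegedy. Debate is efficient with your time. arXiv:2602.08630, 2026.
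\bibitem{CFLS} A.~Condon, J.~Feigenbaum, C.~Lund and P.~Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. \emph{Chicago Journal of Theoretical Computer Science}, 1995(4).
\bibitem{Drucker} A.~Drucker. Efficient probabilistically checkable debates. \emph{APPROX--RANDOM}, 2011. ECCC TR11-073.
\bibitem{LXCB} J.~Li, Z.~Xun, L.~Chen and J.~Brown-Cohen. How to have a sensitive debate: an instance-optimal protocol for AI debate. arXiv:2610.02557, 2026.
\bibitem{BC} B.~Barnes and P.~Christiano. Writeup: progress on AI safety via debate. AI Alignment Forum, 2020.
\bibitem{BIP} J.~Brown-Cohen, G.~Irving and G.~Piliouras. Scalable AI safety via doubly-efficient debate. \emph{ICML}, 2024.
\bibitem{Spielman} D.~Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory} 42(6), 1996.
\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM} 54(3), 2007.
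\bibitem{BS} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM Journal on Computing} 38(2), 2008.
\bibitem{Schulman} L.~Schulman. Coding for interactive communication. \emph{IEEE Transactions on Information Theory} 42(6), 1996.
\bibitem{CK} D.~Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica} 28, 1991.
\bibitem{Batcher} K.~Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{Newman} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters} 39(2), 1991.
\bibitem{Kannan} R.~Kannan. Circuit-size lower bounds and non-reducibility to sparse sets. \emph{Information and Control} 55, 1982.
\end{thebibliography}

\end{document}
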